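# 3-LAYER NEURAL NETWORKS ON NON-COMPACT SETS OF STATES: EXACT APPROXIMATION ERRORS FOR FUNCTIONALS AND FOR CONTROL STRATEGIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreinovich and Sirisaengtaksin proved that on a compact set of states, every continuous functional can be uniformly approximated by 3-layer sigmoid networks that read finitely many point values. They also proved that small errors in the hardware and in the sensor locations do no harm. Without compactness, both statements fail.

We determine what takes their place:

- First, for ideal neurons and an arbitrary convex set of states (of any dimension, bounded or not), a functional can be approximated if and only if it passes a test that compares four states at a time. We also find the exact error of 3-layer networks for every functional that deeper networks can approximate. Both results are false without convexity.

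- Second, for hardware neurons and inexact sensor locations, we give a closed formula for the best attainable error. Here the set of states and the bounded functional are completely arbitrary.

Both results apply to universal controllers, and each contains the approximation theorem for compact sets.

## 1. INTRODUCTION

### 1.1. On compact sets, three layers are enough

The state of a distributed plant is a function, such as a temperature field, so a control strategy for this plant is a functional. Kreinovich & Sirisaengtaksin (1993) showed that a continuous strategy on a compact set of states can be approximated by a 3-layer network, i.e., a network with one hidden layer. See also (Chen & Chen, 1993).

Later work added operator outputs (Chen & Chen, 1995), rates (Mhaskar & Hahm, 1997), and other input spaces (Ismailov, 2026; Krylov & Penkin, 2026). In all these theorems, the error is controlled on a compact set.

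### 1.2. What if no bound on the state is known?

A control signal is usually bounded, because actuators saturate. A useful bound on the state may be unavailable: we may know only that a density is non-negative, or that a temperature has a bounded gradient. Such constraints define convex sets that are infinite-dimensional and unbounded. Which strategies can be approximated on the whole of such a set? How large is the error for the others?

### 1.3. Earlier results without compactness do not answer these questions

One line of work weakens the notion of error. It uses weighted norms, which let the error grow with the state (Cuchiero et al, 2023; Schmocker & Teichmann, 2026), or integral norms (Galimberti, 2026).

Another line keeps the uniform error and works on \(\mathbb R^n\). Sufficient conditions for approximability go back to (Ito, 1992). The closest work to ours is (van Nuland, 2024). It describes the uniform limits of sigmoid networks with two or more hidden layers, and shows that one hidden layer gives a strictly smaller class. It does not describe that smaller class, and it does not treat functionals or hardware errors.

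### 1.4. Exact answers are possible

For ideal neurons, we give a necessary and sufficient condition and an exact error formula on every convex set of states (Theorems 1 and 2). For hardware neurons, we give an exact error formula on every set of states (Theorem 4). We do not estimate the number of neurons.

### 1.5. How the paper is organized

Section 2 recalls the known theorems. Section 3 treats ideal neurons, and Section 4 treats hardware neurons and location errors. Section 5 gives examples, and Section 6 covers universal controllers. The proofs are collected in Section 7.

### 1.6. Which ideas in the proofs are borrowed

The use of annihilating measures follows Cybenko (1989). Our limit states are an infinite-dimensional version of the astral space of Dudík et al (2022), from which we also take icons and their product. The same product appears in the face semigroups of hyperplane arrangements (Brown, 2000).

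Lemma 2 is a form of the classical fact that hemispheres determine the odd part of a measure on a sphere (see Rubin, 1999). The shape of Theorem 2 and the irrational rotation in Theorem 3 are modelled on the theory of approximation by sums \(\varphi(a)+\psi(b)\) (Diliberto & Straus, 1951; Marshall & O'Farrell, 1983).

The main new step is the Proposition in Section 7.2. It replaces an annihilating measure by a combination of four-state identities, with no loss that grows with the number of sensors.

## 2. KNOWN RESULTS: COMPACT SETS AND THE WHOLE EUCLIDEAN SPACE

**Definition 1.** Let \(U\) be a set. A *state* is a function \(x:U\to\mathbb R\). A *reading* is a function \(w:U\to\mathbb R\) with finite support; its value at a state is \(w\cdot x=\sum_u w(u)x(u)\). The vector space of all readings is denoted by \(W\). A *strategy* is a bounded function \(J:S\to\mathbb R\) on a non-empty set \(S\) of states.

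**Definition 2.** Fix a continuous \(\sigma:\mathbb R\to[0,1]\) with limits \(\sigma(-\infty)=0\) and \(\sigma(+\infty)=1\). A *3-layer network* is a functional
\[
F(x)=\sum_{k=1}^K\beta_k\,\sigma(w_k\cdot x+b_k),\qquad w_k\in W,\quad \beta_k,b_k\in\mathbb R .
\]
The *ideal error* of a strategy is \(E(J)=\inf_F\sup_{x\in S}|J(x)-F(x)|\).

**Comments.**

- The states of Kreinovich and Sirisaengtaksin lie in \(\mathbb R^n\times C(U_1)\times\dots\times C(U_m)\). This space is \(C(U)\), where \(U\) is the disjoint union of \(U_1,\dots,U_m\) and \(n\) isolated points.
- Networks are bounded, so nothing is lost by considering only bounded strategies.
- We consider one output. With several outputs and the maximum norm, the error is the largest of the errors of the components.

**THEOREM** (Kreinovich & Sirisaengtaksin, 1993). *Let \(\sigma\) be monotonic with values in \((0,1)\), let \(U\) be a compact metric space, let \(S\subset C(U)\) be compact, and let \(J\) be continuous. Then \(E(J)=0\). Moreover, any given accuracy can be attained by a network that tolerates sufficiently small errors in its neurons, its coefficients and its sensor locations.*

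**THEOREM** (van Nuland, 2024). *Let \(S=\mathbb R^n\). Then \(E(J)=0\) for every continuous \(J\) that vanishes at infinity. The uniform closure of the networks with two or more hidden layers is the closed span of the products \(\prod_j\tanh(w_j\cdot x)\). For \(n\ge2\), this closure contains functions with \(E(J)>0\).*

Neither theorem is used in Section 7.

## 3. ON A CONVEX SET, FOUR STATES DECIDE APPROXIMABILITY: MAIN RESULT

### 3.1. What a 3-layer network cannot distinguish

Suppose that every reading takes the same two values on the states \(x_1,x_2\) as on the states \(x_1',x_2'\), in an order that may depend on the reading. Then every neuron, and hence every 3-layer network, satisfies
\[
F(x_1)+F(x_2)=F(x_1')+F(x_2').
\]
Since neurons saturate, all very large values of the same sign count as nearly equal. This suggests the following definition.

**Definition 3.** A strategy \(J\) *passes the test of order \(m\)* if for every \(\varepsilon>0\) there are readings \(w_1,\dots,w_N\) and a number \(\gamma>0\) with the following property. Let \(x_1,\dots,x_m,x_1',\dots,x_m'\in S\). Assume that for each \(k\) the lists
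\[
(\tanh(w_k\cdot x_i))_{i\le m}\quad\text{and}\quad(\tanh(w_k\cdot x_i'))_{i\le m},
\]
after sorting, differ by at most \(\gamma\) in each entry. Then
\[
\Big|\sum_iJ(x_i)-\sum_iJ(x_i')\Big|\le\varepsilon .
\]
The tests of orders 1 and 2 are called the *two-state test* and the *four-state test*.

### 3.2. The main result

**THEOREM 1.** *Let \(S\) be an arbitrary convex set of states. A strategy \(J\) satisfies \(E(J)=0\) if and only if it passes the four-state test.*

### 3.3. The exact error

**Definition 4.** Identify a state \(x\) with the point \((w\cdot x)_{w\in W}\) of the compact product space \([-\infty,\infty]^W\). The closure of \(S\) in this space is denoted by \(\Omega\), and its points are called *limit states*. The \(w\)-th coordinate of \(\xi\in\Omega\) is written \(w\cdot\xi\).

Two lists \((\xi_1,\dots,\xi_m)\) and \((\xi_1',\dots,\xi_m')\) of limit states are *balanced* if for every \(w\in W\) the lists \((w\cdot\xi_i)_i\) and \((w\cdot\xi_i')_i\) coincide up to order.

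**Comment.** By Lemma 1 below, \(J\) passes the two-state test exactly when it has a continuous extension \(\bar J\) to \(\Omega\). A sigmoid network of any depth has such an extension, because it is a continuous function of the outputs of its first hidden layer. So does every uniform limit of such networks. The next theorem therefore gives the exact price of using only three layers.

**THEOREM 2.** *Let \(S\) be an arbitrary convex set of states, and let \(J\) pass the two-state test. Then*
\[
E(J)=\sup\ \frac1{2m}\Big|\sum_{i=1}^m\bar J(\xi_i)-\sum_{i=1}^m\bar J(\xi_i')\Big|,
\]
*where the supremum is over all \(m\ge1\) and all pairs of balanced lists of length \(m\).*

### 3.4. Convexity cannot be omitted

**THEOREM 3.** *There are a closed set \(S\subset\mathbb R^3\) and a strategy \(J:S\to\{-1,1\}\) that passes the tests of all orders, although \(E(J)=1\).*

## 4. FOR HARDWARE NEURONS, THE ERROR HAS A CLOSED FORM ON EVERY SET OF STATES

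### 4.1. How to describe imprecise sensors and neurons

In this section \(U\) is a metric space. We fix sensor locations \(V=(u_1,\dots,u_N)\) and a location error \(\rho\ge0\).

**Definition 5.** An *observation* of a state \(x\) is a vector
\[
Y=(x(\tilde u_1),\dots,x(\tilde u_N),1)\in\mathbb R^{N+1},\qquad \operatorname{dist}(\tilde u_i,u_i)\le\rho .
\]

**Definition 6.** A *design* consists of numbers \(\beta_k\), vectors \(a_k\in\mathbb R^{N+1}\) \((1\le k\le K)\), and a tolerance \(\delta>0\). An *implementation* of the design is a function
\[
\tilde F(Y)=\sum_k\tilde\beta_k\,\tilde\sigma_k(\tilde a_k\cdot Y),
\]
where \(|\tilde\beta_k-\beta_k|\le\delta\), \(\|\tilde a_k-a_k\|_\infty\le\delta\), and \(\sup_t|\tilde\sigma_k(t)-\sigma(t)|\le\delta\).

The error of a design is the supremum of \(|J(x)-\tilde F(Y)|\) over all \(x\in S\), all observations \(Y\) of \(x\), and all implementations. The *hardware error* \(H(J,V,\rho)\) is the infimum of the errors of all designs.

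**Definition 7.** Let \(\Gamma\) be the closure, in \(\mathbb R^{N+1}\times\mathbb R\), of the set of pairs \((Y/|Y|,J(x))\), where \(x\in S\) and \(Y\) is an observation of \(x\). Here \(|Y|\) is the Euclidean norm. Put
\[
\Delta_1=\max\{t-t':(z,t),(z,t')\in\Gamma\},\qquad
T=\{t+t':(z,t),(-z,t')\in\Gamma\}.
\]
Let \(\Delta_2=\max T-\min T\), with \(\Delta_2=0\) if \(T\) is empty.

Thus \(\Delta_1\) is the largest ambiguity of \(J\) in a single direction, and \(\Delta_2\) measures how much the sum of its values in opposite directions varies.

### 4.2. The result

**THEOREM 4.** *For every set of states \(S\), every strategy \(J\), and all \(V\) and \(\rho\),*
\[
H(J,V,\rho)=\max\Big(\frac{\Delta_1}2,\frac{\Delta_2}4\Big).
\]

**Remarks.**

1. No compactness, convexity or continuity is assumed. Since \(E(J)\le H(J,V,\rho)\), the formula also bounds the ideal error on non-convex sets.
2. If the states are uniformly bounded, or if they are all non-negative, then \(T\) is empty and \(H=\Delta_1/2\).
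3. Kreinovich and Sirisaengtaksin require \(\tilde\sigma\) to be \(\delta\)-close to \(\sigma\) on an interval \([-X,X]\), and \(\delta\)-close to 0 or 1 outside it. Here \(\sigma\) is monotonic, \(\sigma(-X)\le\delta\), and \(\sigma(X)\ge1-\delta\). Such a \(\tilde\sigma\) is \(2\delta\)-close to \(\sigma\) everywhere, and our lower bound uses only \(\tilde\sigma=\sigma\). So the same formula holds in their model.

## 5. WITHOUT COMPACTNESS, DEPTH AND PRECISION BOTH MATTER

Let \(S\) be the set of all 1-Lipschitz functions on \([0,1]\). The gradient is bounded, but the values are not.

**Example 1: hardware neurons suffice.** Let \(J(x)=\tanh(\max x)\). Let \(V\) be an \(r\)-net and let \(\rho=r\). An observation confines \(\max x\) to an interval of length \(2r\). The only directions in \(\Gamma\) with last coordinate 0 are \(\pm(1,\dots,1,0)/\sqrt N\), and they carry the values \(\pm1\). Hence \(\Delta_1\le2r\) and \(\Delta_2=0\), so \(H\le r\).

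**Example 2: only ideal neurons suffice.** Let \(J(x)=\max x-\min x\). This is a continuous functional of \(x-x(0)\), which ranges over a compact set, so \(E(J)=0\). On the other hand, the states \(x+t\) with \(t\to\pm\infty\) show that both directions from Example 1 carry all values in \([0,1]\). Hence \(H=1/2\) for all \(V\) and \(\rho\). No design guarantees more than the constant output \(1/2\), however small its tolerance.

**Example 3: three layers do not suffice.** Let \(J(x)=(x(1)-x(0))\tanh x(0)\). It passes the two-state test. Put \(g(u)=u\). As \(t\to\infty\), the pairs \((t+g,-t-g)\) and \((t-g,-t+g)\) converge to balanced lists, and the sums of \(J\) over these pairs tend to \(2\) and \(-2\). Hence \(E(J)\ge1\), and the zero network shows that \(E(J)=1\).

## 6. THE SAME ANSWERS HOLD FOR UNIVERSAL CONTROL STRATEGIES

**Definition 8.** Fix a set \(S\) of states, a set \(\mathcal C\) of control values, and a set \(\mathcal T\) of trajectories. A *dynamics* is a function \(d:U\times S\times\mathcal C\to\mathbb R\), which gives the rate of change of \(x(u)\). An *objective* is a function \(o:\mathcal T\to\mathbb R\). Given a set \(D\) of dynamics and a set \(O\) of objectives, a *universal strategy* is a bounded function on \(D\times O\times S\). A network for it reads finitely many values of \(d\), \(o\) and \(x\).

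**COROLLARY.** *Theorems 1 and 2 hold for universal strategies whenever \(D\), \(O\) and \(S\) are convex. Theorem 4 holds for arbitrary \(D\), \(O\) and \(S\), and for any metric on the sensor locations.*

## 7. PROOFS

We use the Hahn–Banach, Riesz and Stone–Weierstrass theorems, and elementary facts about recession cones (Rockafellar, 1970, §8). All measures are finite signed Radon measures, and \(\|\mu\|\) is the total variation.

### 7.1. Two lemmas

**LEMMA 1.** *On any set \(S\), a strategy \(J\) passes the test of order \(m\) if and only if it has a continuous extension \(\bar J\) to \(\Omega\) and \(\sum_i\bar J(\xi_i)=\sum_i\bar J(\xi_i')\) for all balanced lists of length \(m\).*

*Proof.* Let \(J\) pass the test. Constant lists show that \(J\) is uniformly continuous for the uniform structure of the compact space \(\Omega\), so it extends continuously. Lists of states close enough to two balanced lists satisfy the assumption of Definition 3. Hence the two sums differ by at most \(\varepsilon\), for every \(\varepsilon>0\).

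Conversely, suppose that \(\bar J\) exists and that the test fails for some \(\varepsilon\). For each finite set of readings and each \(\gamma>0\), choose violating lists. They form a net in \(\Omega^{2m}\). A cluster point of this net is a pair of balanced lists whose sums differ by at least \(\varepsilon\). Q.E.D.

Let \(\Psi\) be the standard normal distribution function, and let \(\Phi=2\Psi-1\). For a standard Gaussian vector \(g\) and a unit vector \(z\),
\[
\mathbb P\{(v+g)\cdot z>0\}=\Psi(v\cdot z),\qquad \mathbb E\operatorname{sign}((v+g)\cdot z)=\Phi(v\cdot z).\tag{1}
\]

**LEMMA 2.** *If a measure \(\nu\) on the unit sphere of a Euclidean space annihilates all functions \(z\mapsto\Phi(v\cdot z)\), then \(\nu\) is even. The span of these functions is dense in the odd continuous functions on the sphere.*

*Proof.* The function \(\Phi\) is entire, and all its Taylor coefficients of odd order are non-zero. Replacing \(v\) by \(tv\) and expanding in \(t\), we get \(\int(v\cdot z)^{2k+1}d\nu=0\) for all \(v\) and \(k\). So \(\nu\) annihilates all odd polynomials, and hence all odd continuous functions. This means that \(\nu\) is even. Density follows from the Hahn–Banach theorem. Q.E.D.

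### 7.2. Proofs of Theorems 1 and 2

Write \([\xi]\) for the unit mass at \(\xi\). Let \(\mathcal R\) be the linear span of the measures
\[
[\xi_1]+[\xi_2]-[\xi_1']-[\xi_2'],
\]
where \((\xi_1,\xi_2)\) and \((\xi_1',\xi_2')\) are balanced. Networks extend continuously to \(\Omega\), and their sums over balanced lists are equal.

**PROPOSITION.** *Let \(S\) be convex, and let \(\mu\) be a measure on \(\Omega\) that annihilates all 3-layer networks. For every \(f\in C(\Omega)\) and \(\varepsilon>0\), there is \(\lambda\in\mathcal R\) such that*
\[
\|\lambda\|\le\|\mu\|+\varepsilon,\qquad \Big|\int f\,d\mu-\int f\,d\lambda\Big|\le\varepsilon .
\]

We prove this in Section 7.3. Let us first derive the theorems from it.

**1°. Theorem 1.** If \(E(J)=0\), then \(J\) inherits from the networks a continuous extension and the identities on balanced lists. By Lemma 1, it passes the test.

Conversely, let \(J\) pass the four-state test. By Lemma 1, \(\int\bar J\,d\lambda=0\) for all \(\lambda\in\mathcal R\). By the Proposition, \(\int\bar J\,d\mu=0\) for every \(\mu\) that annihilates the networks. The Hahn–Banach theorem gives \(E(J)=0\).

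**2°. Theorem 2.** Subtracting a network \(F\) from \(\bar J\) does not change the expression under the supremum. So this expression is at most \(\sup_S|J-F|\), and the supremum is at most \(E(J)\).

For the other inequality, let \(0<2\varepsilon<E(J)\). By the Hahn–Banach theorem, some annihilating measure has \(\|\mu\|\le1\) and \(\int\bar J\,d\mu=E(J)\). Take \(\lambda\) from the Proposition, and replace its coefficients with respect to the generators of \(\mathcal R\) by nearby rational numbers. We may then assume that
\[
\|\lambda\|\le1+2\varepsilon,\qquad \int\bar J\,d\lambda\ge E(J)-2\varepsilon .
\]
The measure \(\lambda\) has total mass zero. So a positive multiple of it equals \(\sum_{i\le m}[\xi_i]-\sum_{i\le m}[\xi_i']\), where no \(\xi_i\) equals any \(\xi_j'\). This multiple has norm \(2m\). The two lists are balanced, because each map \(\xi\mapsto w\cdot\xi\) sends every element of \(\mathcal R\) to the zero measure. For these lists, the expression in Theorem 2 equals
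\[
\frac{\int\bar J\,d\lambda}{\|\lambda\|}\ge\frac{E(J)-2\varepsilon}{1+2\varepsilon}.
\]
Let \(\varepsilon\to0\). Q.E.D.

### 7.3. Proof of the Proposition

**1°. Outline.** We classify limit states by the successive directions in which their readings become infinite. We call this record a route. The measure \(\mu\) gives each route a weight, and these weights obey a cancellation law (6°). We then move the weight of each route to one specially built limit state (7°). Finally, the cancellation law shows that the resulting measure lies in the norm closure of \(\mathcal R\) (8°).

Translation by a fixed state preserves networks and balanced lists. So we assume that \(0\in S\).

**2°. Icons.** An *icon* is a limit state \(e\) all of whose coordinates belong to \(\{0,\pm\infty\}\). Put
\[
Z(e)=\{w:w\cdot e=0\}.
\]
Since \(e\) is a limit of linear functionals on \(W\), the set \(Z(e)\) is a subspace, and
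\[
(w+w')\cdot e=w\cdot e\quad\text{for } w\in W,\ w'\in Z(e).\tag{2}
\]
By convexity, \(t\xi\in\Omega\) for \(\xi\in\Omega\) and \(0<t\le1\). So \(\xi^\infty=\lim_{t\downarrow0}t\xi\) is an icon. It keeps the infinite coordinates of \(\xi\) and replaces the finite ones by 0.

For an icon \(e\) and a limit state \(\xi\), define \(e\xi\) by
\[
w\cdot(e\xi)=\begin{cases}w\cdot e,&w\notin Z(e),\\ w\cdot\xi,&w\in Z(e).\end{cases}
\]
Then \(e\xi\in\Omega\). Indeed, let a net of states \(x_\alpha\in S\) converge to \(e\). For \(x\in S\) and \(0<t<1\), the states \(tx_\alpha+(1-t)x\in S\) converge to \(e((1-t)x)\). Now let \(t\to0\), and then let \(x\to\xi\).

This product is associative. A product of icons is an icon, and \(Z(ee')=Z(e)\cap Z(e')\).

**3°. Finite-dimensional projections of \(S\).** The dot product is an inner product on \(W\). Let \(M\subset W\) be a finite-dimensional subspace. For a state \(x\), let \(x_M\in M\) be the vector with \(w\cdot x_M=w\cdot x\) for all \(w\in M\). We use the following notation:

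- \(S_M\) is the closure of \(\{x_M:x\in S\}\);
- \(C_M=\{y:ty\in S_M\text{ for all }t\ge0\}\) is the recession cone of \(S_M\);
- \(\Lambda_M=C_M\cap(-C_M)\), and \(M^\circ=M\ominus\Lambda_M\) is its orthogonal complement in \(M\);
- \(Z_M=\{w\in W:\sup_{x\in S}|w\cdot x|/(1+|x_M|)<\infty\}\).

The subspace \(Z_M\) contains \(M\) and increases with \(M\). It may be infinite-dimensional.

We have \(S_M=\Lambda_M+(S_M\cap M^\circ)\), and the second summand contains no line. Projecting this decomposition onto a subspace \(M'\), we get
\[
M^\circ\subset M'\subset M\quad\Longrightarrow\quad(M')^\circ=M^\circ.\tag{3}
\]

**3.1°.** *An icon that vanishes on \(M\) vanishes on \(Z_M\).*

If \(x_\alpha\to e\), then \((x_\alpha)_M\to0\). For \(w\in Z_M\), the numbers \(w\cdot x_\alpha\) are therefore eventually bounded. So \(w\cdot e\) is finite, and hence zero.

**3.2°.** *There is an icon \(e_M\) with \(Z(e_M)=Z_M\).*

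Let \(w\notin Z_M\). Choose \(x_j\in S\) with \(|w\cdot x_j|\ge j^2(1+|(x_j)_M|)\), and let \(\xi\) be a cluster point of the states
\[
\frac{x_j}{j(1+|(x_j)_M|)}\in S .
\]
The icon \(\xi^\infty\) vanishes on \(M\) and is infinite at \(w\).

The icons that vanish on \(M\) form a non-empty compact set that is closed under products. Hence its closed subsets \(\{e:|w\cdot e|=\infty\}\), \(w\notin Z_M\), have the finite intersection property. Let \(e_M\) belong to all of them. By 3.1°, \(Z(e_M)=Z_M\).

**3.3°.** *For \(y\in C_M\), there is an icon \(q_M(y)\) with \(w\cdot q_M(y)=\infty\cdot\operatorname{sign}(w\cdot y)\) for all \(w\in M\).* Here \(\infty\cdot0=0\).

Choose \(x_j\in S\) with \(|(x_j)_M-jy|\le1\), take a cluster point \(\xi\), and put \(q_M(y)=\xi^\infty\).

**3.4°.** *We have \(Z_M=M+Z_{M^\circ}\).*

The inclusion \(\supset\) is clear. Let \(w\in Z_M\), and let \(B\subset M\times\mathbb R\) be the closure of \(\{(x_M,w\cdot x):x\in S\}\). This set is convex and contains 0. For some constant \(c\), all its points \((v,a)\) satisfy \(|a|\le c(1+|v|)\). So \(B\) has no non-zero recession direction of the form \((0,a)\).

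Let \(y\in\Lambda_M\), and take \(x_j\) as in 3.3°. A subsequence of \(((x_j)_M,w\cdot x_j)/j\) converges to a recession direction \((y,a)\) of \(B\). In the same way we obtain a recession direction \((-y,a')\). Their sum is a recession direction, so \(a'=-a\). Thus \(B\) is invariant under translation by all multiples of \((y,a)\).

The number \(a\) with this property is unique, and so it depends linearly on \(y\). Write \(a=w'\cdot y\) with \(w'\in\Lambda_M\). For \(x\in S\), take \(y=x_M-x_{M^\circ}\). Then \(w'\cdot y=w'\cdot x\), and translation gives
\[
(x_{M^\circ},(w-w')\cdot x)\in B .
\]
Hence \(|(w-w')\cdot x|\le c(1+|x_{M^\circ}|)\), i.e., \(w-w'\in Z_{M^\circ}\).

**3.5°. Opposite icons.** Let \(M^\circ\subset M'\subset M\), and let \(y_1,\dots,y_r\) be a basis of \(M\ominus M'\subset\Lambda_M\) (possibly \(r=0\)). Put
\[
q^\pm=q_M(\pm y_1)\cdots q_M(\pm y_r)\,e_{M'}.
\]
*Then \(Z(q^\pm)=Z_{M'}\), and \(q^+,q^-\) are opposite on \(Z_M\): that is, \(w\cdot q^-=-w\cdot q^+\) for \(w\in Z_M\).*

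Every factor vanishes on \(M'\), so the first claim follows from 3.1° and 3.2°. For \(w\in M\setminus M'\), both values are determined by the first non-zero number \(w\cdot y_j\). So the icons are opposite on \(M\). They vanish on \(Z_{M^\circ}\subset Z_{M'}\). The second claim now follows from (2) and 3.4°.

For each \(M\), fix such a pair with \(M'=M^\circ\), and denote it by \(\ell_M^\pm\).

**4°. Directions.** For \(x\in S\), put \(d_M(x)=(x_M,1)/|(x_M,1)|\). This is a point of the unit sphere of \(M\times\mathbb R\).

**4.1°.** *The map \(d_M\) extends continuously to \(\Omega\).*

Let \(x_\alpha\to\xi\), and let \(z\) be a cluster point of \(d_M(x_\alpha)\). Since \(|(x_M,1)|\ge1\), for every \((w,b)\in M\times\mathbb R\) we have
\[
(w,b)\cdot z\ne0\quad\Longrightarrow\quad\operatorname{sign}(w\cdot\xi+b)=\operatorname{sign}((w,b)\cdot z).\tag{4}
\]
Two different unit vectors \(z,z'\) cannot both satisfy (4), as the choice \((w,b)=z-z'\) shows. So \(d_M\) has a limit at every \(\xi\), and these limits define a continuous extension.

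Write \(d_M(\xi)=(y,\tau)\), where \(\tau\ge0\). Passing to the limit gives three facts:

- If \(\tau>0\), then \(w\cdot\xi=w\cdot y/\tau\) for all \(w\in M\).
- If \(\tau=0\), then \(y\in C_M\), and \(w\cdot\xi=\infty\cdot\operatorname{sign}(w\cdot y)\) for all \(w\in M\) with \(w\cdot y\ne0\).
- If \(M\subset Q\), and \(P\) is the orthogonal projection of \(Q\times\mathbb R\) onto \(M\times\mathbb R\), then
\[
Pd_Q(\xi)=|Pd_Q(\xi)|\,d_M(\xi).\tag{5}
\]

**4.2°.** *For every bounded odd Borel function \(h\) on the sphere, \(\int h(d_M(\xi))\,d\mu(\xi)=0\).*

The networks \(\sigma(j(w\cdot\xi+b))-\sigma(-j(w\cdot\xi+b))\) converge boundedly to \(\operatorname{sign}(w\cdot\xi+b)\) as \(j\to\infty\). So \(\mu\) annihilates this sign function.

Let \(\nu\) be the image of \(\mu\) under \(d_M\). By Fubini's theorem, for almost every \(a\in M\times\mathbb R\) the hyperplane \(a^\perp\) is null for the image of \(|\mu|\). For these \(a\), (4) gives \(\int\operatorname{sign}(a\cdot z)\,d\nu(z)=0\). Put \(a=v+g\) and take the expectation. By (1) and Lemma 2, \(\nu\) is even.

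**5°. Cells and routes.** Since \(f\) is uniformly continuous, there are readings \(w_1,\dots,w_N\) and \(\gamma>0\) such that
\[
\max_i|\tanh(w_i\cdot\xi)-\tanh(w_i\cdot\xi')|\le\gamma\quad\Longrightarrow\quad|f(\xi)-f(\xi')|\le\varepsilon.\tag{6}
\]
Let \(M_0\) be their span. Let \(\mathcal M\) be the smallest family of subspaces of \(M_0\) that contains \(\{0\}\) and all \(\mathbb Rw_i\), and is closed under sums and under \(M\mapsto M^\circ\). This family is countable.

For \(M\in\mathcal M\) and \(0\ne y\in M\), let \(M[y]\) be the largest member of \(\mathcal M\) contained in \(M\cap y^\perp\). It exists because \(\mathcal M\) is closed under sums, and it is a proper subspace of \(M\). For \(w_i\in M\),
\[
w_i\in M[y]\iff w_i\cdot y=0.\tag{7}
\]

**5.1°.** For each \(M\in\mathcal M\), we cover the range of \(d_M\) by countably many disjoint Borel sets, called the *cells at \(M\)*.

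- Partition \(M\) into countably many Borel sets, on each of which every function \(v\mapsto w_i\cdot v\), \(w_i\in M\), varies by at most \(\gamma\). The unit vectors \((y,\tau)\) with \(\tau>0\) and with \(y/\tau\) in one of these sets form a *terminal* cell.
- Classify the unit vectors \((y,0)\), \(y\in C_M\), by four data: the subspace \(M[y]\); the signs of \(w_i\cdot y\) for \(w_i\in M\); whether \(y\in\Lambda_M\); and the sign of the first non-zero coordinate of \(y\) in a fixed basis of \(M\). Each class is a *non-terminal* cell, and \(M[y]\) is its *successor*.

A non-terminal cell with \(y\in\Lambda_M\) is called *reversible*. If \(A\) is reversible, then \(-A\) is a different reversible cell with the same successor \(M'\). Moreover, \(M^\circ\subset M'\), because \(M^\circ\in\mathcal M\) and \(M^\circ\perp y\). For every other cell \(A\), terminal or not, the map \(d_M\) takes no values in \(-A\).

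Cells at different subspaces are regarded as different. We write \(M(A)\) for the subspace of a cell \(A\).

**5.2°.** Given \(\xi\in\Omega\), let \(A_0\) be the cell at \(M_0\) that contains \(d_{M_0}(\xi)\). If \(A_0\) is not terminal, let \(M_1\) be its successor, let \(A_1\) be the cell at \(M_1\) that contains \(d_{M_1}(\xi)\), and so on. The dimensions decrease, so we reach a terminal cell \(A_k\) with \(k\le N\). The sequence \(\pi=(A_0,\dots,A_k)\) is the *route* of \(\xi\).

The routes that occur divide \(\Omega\) into countably many Borel sets \(\Omega_\pi\). Put
\[
\mu_\pi=\mu(\Omega_\pi),\qquad \phi(A)=\sum_{\pi\ni A}\mu_\pi .
\]
Then \(\sum_\pi|\mu_\pi|\le\|\mu\|\) and \(\sum_A|\phi(A)|\le(N+1)\|\mu\|\).

**6°. The cancellation law.** *If \(A\) is reversible, then \(\phi(A)=\phi(-A)\). For every other cell, \(\phi(A)=0\).*

Let \(G_M\) be the set of limit states whose route contains a cell at \(M\). We show that
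\[
\int_{G_M}h(d_M(\xi))\,d\mu(\xi)=0\tag{8}
\]
for all \(M\in\mathcal M\) and all bounded odd Borel functions \(h\). We use downward induction on \(\dim M\). For \(M=M_0\), this is 4.2°.

Let \(Q\in\mathcal M\) contain \(M\), and let \(P\) be as in (5). Define \(h_Q(z)=h(Pz/|Pz|)\) if \(Pz\ne0\), and \(h_Q(z)=0\) otherwise. This function is odd, and \(h_M=h\).

Suppose that the route of \(\xi\) visits \(Q\). Then \(Pd_Q(\xi)=0\) exactly when \(d_Q(\xi)=(y,0)\) with \(y\perp M\). Since \(M\in\mathcal M\), this happens exactly when the route continues to a subspace that still contains \(M\). So, among the visited subspaces that contain \(M\), the last one is the only one with \(Pd_Q(\xi)\ne0\). By (5),
\[
h(d_M(\xi))=\sum_{Q\in\mathcal M,\ Q\supset M}1_{G_Q}(\xi)\,h_Q(d_Q(\xi)),
\]
and at most one term is non-zero at each \(\xi\).

Integrate this identity. The left side gives 0 by 4.2°, and the terms with \(Q\ne M\) give 0 by induction. This proves (8). The cancellation law is the case \(h=1_A-1_{-A}\).

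**7°. One representative for each route.**

**7.1°.** For each non-terminal cell \(A\) at \(M\), with successor \(M'\), we choose an icon \(q_A\).

- If \(A\) is not reversible, pick \((y,0)\in A\) and put \(q_A=q_M(y)e_{M'}\).
- For each pair \(\{A,-A\}\) of reversible cells, pick \((y,0)\in A\), apply 3.5° with \(y_1=y\), and put \(q_{\pm A}=q^\pm\).

In both cases \(Z(q_A)=Z_{M'}\). Since the signs of \(w_i\cdot y\) are constant on a cell, (7) gives
\[
w_i\cdot q_A=\infty\cdot\operatorname{sign}(w_i\cdot y)\quad\text{for all } w_i\in M,\ (y,0)\in A.\tag{9}
\]
For each terminal cell \(A\) that occurs in a route, choose \(\xi_A\in\Omega\) with \(d_{M(A)}(\xi_A)\in A\).

**7.2°.** For a route \(\pi=(A_0,\dots,A_k)\) with subspaces \(M_0,\dots,M_k\), put
\[
p_0=e_{M_0},\qquad p_{j+1}=p_jq_{A_j}\quad(j<k),\qquad \zeta_\pi=p_k\xi_{A_k}.
\]
By induction, \(Z(p_j)=Z_{M_j}\).

Let \(\xi\in\Omega_\pi\). Fix \(i\), and let \(j\) be the last index with \(w_i\in M_j\). Then \(w_i\cdot p_j=0\). If \(j<k\), then (7), (9) and 4.1° show that \(w_i\cdot\xi\) and \(w_i\cdot\zeta_\pi\) are the same infinity. If \(j=k\), then both are finite and differ by at most \(\gamma\).

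By (6), \(|f(\xi)-f(\zeta_\pi)|\le\varepsilon\). Hence the measure \(\lambda_0=\sum_\pi\mu_\pi[\zeta_\pi]\) satisfies
\[
\|\lambda_0\|\le\|\mu\|,\qquad\Big|\int f\,d\mu-\int f\,d\lambda_0\Big|\le\varepsilon\|\mu\|.\tag{10}
\]

**8°. The measure \(\lambda_0\) lies in the norm closure of \(\mathcal R\).** For an icon \(p\) and a finitely supported measure \(\kappa\), let \(p\kappa\) be the image of \(\kappa\) under \(\xi\mapsto p\xi\). We need two kinds of balanced lists.

**8.1°.** Let \(p,p'\) be icons with \(Z(p)=Z(p')\). The lists \((p\xi,p'\xi')\) and \((p\xi',p'\xi)\) are balanced. Indeed, at \(w\in Z(p)\) both give the values \(w\cdot\xi,\ w\cdot\xi'\), and at any other \(w\) both give \(w\cdot p,\ w\cdot p'\). Consequently,
\[
p\kappa-p'\kappa\in\mathcal R\quad\text{whenever }\kappa\text{ has total mass }0.\tag{11}
\]

**8.2°.** Let \(q^+,q^-\) be any icons that have zero set \(Z_{M^\circ}\) and are opposite on \(Z_M\). Then the lists \((e_Mq^+,e_Mq^-)\) and \((e_M\ell_M^+,e_M\ell_M^-)\) are balanced. Indeed, outside \(Z_M\) all four points agree with \(e_M\). On \(Z_M\setminus Z_{M^\circ}\), each list gives \(+\infty\) and \(-\infty\). On \(Z_{M^\circ}\), all four points vanish.

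Thus, with \(c_M=\frac12([\ell_M^+]+[\ell_M^-])\), we have
\[
e_M([q^+]+[q^-]-2c_M)\in\mathcal R.\tag{12}
\]

**8.3°.** For a cell \(A\) at \(M\), define a measure of total mass 0 and norm at most 2 by
\[
\kappa_A=\begin{cases}q_Ac_{M'}-c_M,&\text{if }A\text{ has successor }M',\\ [\xi_A]-c_M,&\text{if }A\text{ is terminal and occurs in a route}.\end{cases}
\]
Along a route, these measures telescope:
\[
[\zeta_\pi]=p_0c_{M_0}+\sum_{j=0}^kp_j\kappa_{A_j}.
\]
By (11), we may replace each \(p_j\) in the sum by \(e_{M_j}\), at the cost of an element of \(\mathcal R\). This gives
\[
[\zeta_\pi]=e_{M_0}c_{M_0}+\sum_{A\in\pi}e_{M(A)}\kappa_A+r_\pi,\qquad r_\pi\in\mathcal R,\quad\|r_\pi\|\le4(N+1).\tag{13}
\]

**8.4°.** Let \(A\) be a reversible cell at \(M\) with successor \(M'\). Consider the two pairs of icons
\[
(q_A\ell_{M'}^+,\ q_{-A}\ell_{M'}^-)\qquad\text{and}\qquad(q_A\ell_{M'}^-,\ q_{-A}\ell_{M'}^+).
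\]
By (3), all four icons have zero set \(Z_{M^\circ}\). Each pair is opposite on \(Z_M\setminus Z_{M'}\) because of its first factors, and on \(Z_{M'}\) because of its second factors. Averaging (12) over the two pairs, we obtain
\[
e_M(\kappa_A+\kappa_{-A})\in\mathcal R.\tag{14}
\]

**8.5°.** Multiply (13) by \(\mu_\pi\) and sum over all routes. Constants are networks, so \(\sum_\pi\mu_\pi=\mu(\Omega)=0\). By the cancellation law,
\[
\lambda_0=\sum_\pi\mu_\pi r_\pi+\sum_{\{A,-A\}\text{ reversible}}\phi(A)\,e_{M(A)}(\kappa_A+\kappa_{-A}).
\]
Both series converge absolutely in norm. By (13) and (14), all their terms belong to \(\mathcal R\). So a partial sum \(\lambda\in\mathcal R\) satisfies \(\|\lambda-\lambda_0\|\le\varepsilon\).

By (10), \(\|\lambda\|\le\|\mu\|+\varepsilon\), and the integrals of \(f\) against \(\mu\) and \(\lambda\) differ by at most \(\varepsilon(\|\mu\|+\sup|f|)\). Since \(\varepsilon\) was arbitrary, the Proposition follows. Q.E.D.

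### 7.4. Proof of Theorem 3

Fix an irrational \(\theta\in(0,1)\), and let
\[
S=\{(t,ta,b):t\ge1,\ a,b\in[0,1],\ b-a\in\{0,\theta,\theta-1\}\}.
\]
This set is closed. Put \(J=1\) where \(b=a\), and \(J=-1\) elsewhere.

**1°. All tests are passed.** The reading \((-c,1,0)\) has the value \(t(a-c)\), where \(t\ge1\). So \(a\) cannot have two cluster points along a net that converges in \(\Omega\): a number \(c\) between them would give a reading with no limit. Thus \(a\), \(b\) and \(J\) extend continuously to \(\Omega\). For \(c\ne a(\xi)\), the reading \((-c,1,0)\) at \(\xi\) has the sign of \(a(\xi)-c\).

It follows that two balanced lists have the same values of \(a\) up to order. They also have the same values of \(b\) up to order. Hence the sums of \(b-a\) over the two lists are equal. Modulo 1, each sum is \(\theta\) times the number of points with \(\bar J=-1\). Since \(\theta\) is irrational, these two numbers of points are equal. By Lemma 1, \(J\) passes every test.

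**2°. The error is 1.** Let a network \(F\) have error at most \(\varepsilon\). For all but finitely many \(a\),
\[
\lim_{t\to\infty}F(t,ta,b)=\varphi(a)+\psi(b).
\]
Here \(\psi\) is the sum of the neurons that ignore the first two coordinates, and \(\varphi\) is a step function. So for almost all \(a\in[0,1]\),
\[
\varphi(a)+\psi(a)\ge1-\varepsilon,\qquad\varphi(a)+\psi((a+\theta)\bmod1)\le-1+\varepsilon .
\]
The two left sides have the same integral over \([0,1]\), so \(\varepsilon\ge1\). The zero network has error 1. Q.E.D.

### 7.5. Proof of Theorem 4

**1°. The lower bound.** Let a design have error at most \(\varepsilon\). Let \((z,t)\in\Gamma\) be the limit of pairs \((Y_j/|Y_j|,J(x_j))\).

Suppose first that \(z_{N+1}>0\). Then \(Y_j\to z/z_{N+1}\). The implementation with no errors is continuous, so \(t\) lies within \(\varepsilon\) of its value at \(z/z_{N+1}\). The direction \(-z\) does not occur in \(\Gamma\).

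Suppose now that \(z_{N+1}=0\). Then \(|Y_j|\to\infty\). Choose \(s\in(0,\delta]\), depending only on \(z\) and the design, such that all vectors \(\tilde a_k=a_k+sz\) satisfy \(\tilde a_k\cdot z\ne0\). Consider the implementation with these vectors and with exact \(\beta_k\) and \(\sigma\). Its outputs at \(Y_j\) tend to
\[
B(z)=\sum_{k:\ \tilde a_k\cdot z>0}\beta_k,
\]
so \(|t-B(z)|\le\varepsilon\). If also \((-z,t')\in\Gamma\), the same implementation gives
\[
\Big|t'-\Big(\sum_k\beta_k-B(z)\Big)\Big|\le\varepsilon .
\]

Thus all values over one direction lie in an interval of length \(2\varepsilon\), and all elements of \(T\) lie within \(2\varepsilon\) of \(\sum_k\beta_k\). Hence \(\Delta_1\le2\varepsilon\) and \(\Delta_2\le4\varepsilon\).

**2°. The upper bound.** Put \(\varepsilon_0=\max(\Delta_1/2,\Delta_2/4)\), and fix \(\varepsilon>0\).

**2.1°. An odd approximation.** Let \(2c=(\max T+\min T)/2\), with \(c=0\) if \(T\) is empty. The set
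\[
\Gamma'=\{\pm(z,t-c):(z,t)\in\Gamma\}
\]
is compact and symmetric. Consider two of its points over the same direction. If they arise with the same sign, their values differ by at most \(\Delta_1\). If they arise with different signs, their values differ by \(|t+t'-2c|\le\Delta_2/2\), where \(t+t'\in T\). So every fibre of \(\Gamma'\) has diameter at most \(2\varepsilon_0\).

By compactness, each point of the sphere has a neighbourhood over which all values in \(\Gamma'\) lie within \(\varepsilon_0+\varepsilon\) of one number. A partition of unity combines these numbers into a continuous function \(h\) such that
\[
|t-h(z)|\le\varepsilon_0+\varepsilon\quad\text{for all }(z,t)\in\Gamma'.
\]
By symmetry, the odd part of \(h\) satisfies the same inequality.

Apply Lemma 2 to this odd part. Since \(\Phi=2\Psi-1\) and \(\Psi(0\cdot z)=1/2\), we obtain finitely many numbers \(c_j\) and vectors \(v_j\) such that
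\[
\Big|t-\sum_jc_j\Psi(v_j\cdot z)\Big|\le\varepsilon_0+2\varepsilon\quad\text{for all }(z,t)\in\Gamma.\tag{15}
\]

**2.2°. The design.** Choose \(\gamma>0\) with \(5\gamma\sum_j|c_j|\le\varepsilon\). Let \(g\) be a standard Gaussian vector in \(\mathbb R^{N+1}\). Let \(g'\) be a function of \(g\) that takes finitely many values and satisfies \(\mathbb P\{|g-g'|>\gamma\}\le\gamma\). Choose \(L>0\) so that \(|\sigma(s)-1_{s>0}|\le\gamma\) whenever \(|s|\ge L\gamma\). The expression
\[
F(Y)=\sum_jc_j\,\mathbb E\,\sigma\big(L(v_j+g')\cdot Y\big)
\]
is a finite sum \(\sum_{k\le K}\beta_k\sigma(a_k\cdot Y)\). We take these coefficients as our design, with a tolerance \(\delta>0\) so small that
\[
\delta\sqrt{N+1}\le L\gamma,\qquad\delta\sum_k|\beta_k|+K\delta(1+\delta)\le\varepsilon.\tag{16}
\]

**2.3°. The error of the design.** Fix an implementation and an observation \(Y\), and put \(z=Y/|Y|\). Note that \(|Y|\ge1\). The neuron indexed by \(j\) and by a value of \(g'\) receives the input
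\[
|Y|\,\big(L(v_j+g')\cdot z+\eta\big),\qquad|\eta|\le L\gamma,
\]
where \(\eta\) depends on the neuron.

Consider the event on which \(|g-g'|\le\gamma\) and \(|(v_j+g)\cdot z|>3\gamma\). On this event, the input has the sign of \((v_j+g)\cdot z\), and its absolute value is at least \(L\gamma\). The event fails with probability at most
\[
\gamma+\frac{6\gamma}{\sqrt{2\pi}}\le4\gamma .
\]
By (1), the expectation of \(\sigma\) at this input is within \(5\gamma\) of \(\Psi(v_j\cdot z)\). After summation over \(j\), this contributes an error of at most \(\varepsilon\).

By (16), the errors in \(\sigma\) and in the \(\beta_k\) add at most another \(\varepsilon\). Together with (15), this shows that the design has error at most \(\varepsilon_0+4\varepsilon\). Q.E.D.

### 7.6. Proof of the Corollary

A triple \((d,o,x)\) is a real function on the disjoint union of \(U\times S\times\mathcal C\), \(\mathcal T\) and \(U\). So it is a state in the sense of Definition 1. A product of convex sets is convex. Q.E.D.

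### 7.7. How the compact case follows

Let \(U\) be a compact metric space, let \(S\subset C(U)\) be compact, and let \(J\) be continuous.

**1°. From Theorem 1.** Extend \(J\) continuously to the closed convex hull of \(S\), which is compact. For this hull, every limit state is an ordinary state. If two pairs of ordinary states are balanced, then \(W\) is the union of two subspaces, one for each way of matching the pairs. One of these subspaces must be \(W\), so the pairs coincide up to order. By Lemma 1, the four-state test is passed, and so \(E(J)=0\).

**2°. From Theorem 4.** Given \(\varepsilon>0\), choose \(\alpha>0\) so that \(\|x-x'\|_\infty\le3\alpha\) implies \(|J(x)-J(x')|\le\varepsilon\) on \(S\). By equicontinuity, there is \(r>0\) such that states in \(S\) vary by at most \(\alpha\) over distances at most \(2r\). Let \(V\) be an \(r\)-net, and let \(\rho=r\).

Two states whose observations differ by at most \(\alpha\) in each coordinate are within \(3\alpha\) of each other. The observations are bounded, so \(\Delta_1\le\varepsilon\) and \(T\) is empty. Hence \(H(J,V,\rho)\le\varepsilon/2\). This recovers the compact theorem together with its hardware and location-error versions.

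## 8. CONCLUSIONS

On a compact set, continuity of a strategy is enough for approximation by a 3-layer network. Without compactness, we have obtained the following answers:

- For ideal neurons on any convex set, a strategy can be approximated exactly when it passes the four-state test. For every strategy that passes the two-state test, balanced lists give the exact error.

- For hardware neurons on any set, the exact error is \(\max(\Delta_1/2,\Delta_2/4)\).

For ideal neurons on general non-convex sets, we have not given a criterion. Theorem 3 shows that the tests of Definition 3, even all of them together, cannot provide one.
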